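\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathbb W}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\Cc}{\mathcal C}
\newcommand{\A}{\mathbf A}
\newcommand{\K}{\mathbf K}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Limsup}{Limsup}
\DeclareMathOperator{\Liminf}{Liminf}

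\title{The value of capacity in trading with propagators:\\ position limits, batteries and conditioned fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the optimal trading problem with linear transient impact, positive slippage costs and almost sure inventory bounds in two asymptotic regimes. In both, the optimal inventory is asymptotically a Gaussian process conditioned to respect the bounds, and the cost of the bounds is proportional to the logarithm of the probability of that event.

The first regime has a long horizon, a large limit $C$, a completely monotone kernel and no bound on the trading rate. The signal is stationary, has short memory and nondegenerate long-run fluctuations, and need not be Gaussian or Markovian. For impact decaying like $t^{-\beta}$, $0<\beta<1$, the profit lost per unit of time is asymptotic to a constant times $C^{-2/\beta}$. We identify the constant through the small ball constant of fractional Brownian motion with Hurst index $\beta/2$. This requires signal moments of an order above $2+2/\beta$, a threshold that cannot be lowered. Integrable kernels give a loss of order $C^{-2}$ with a closed-form constant.

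The second regime has a fixed horizon and a fast-mixing signal with all moments, whose myopic trading rate is centered and nondegenerate. It allows any square-integrable non-negative definite kernel, and bounds on both the inventory and the trading rate.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 91G80, 60G22, 60F17
\item[JEL Classification:] C61, G11, Q41
\item[Keywords:] Propagator, Constraints, Battery storage, Small ball probability, Föllmer drift
\end{description}

\section{Introduction}

\textit{Inventory bounds} are what makes trading with linear price impact a nonlinear problem. Abi Jaber, De Carvalho and Pham \cite{ADP} formulate this problem for a general propagator and a general signal. They express the optimal strategy through Lagrange multipliers, which in general must be computed by simulation. Their two applications raise questions that such a representation leaves open.

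\begin{itemize}
\item \textbf{Position limits.} How much profit does a limit destroy, and how does the answer depend on the decay of market impact?
\item \textbf{Battery sizing.} What is an additional unit of capacity worth, how does it interact with the power rating, and what is the law of the optimal state of charge?
\end{itemize}

A heuristic computation suggests the answers. With signal $\alpha$, unit slippage costs and no transient impact, the best unconstrained trading rate is $\alpha$. Trading at rate $\alpha+v$ loses $\frac12\E\int v^2$. On long time scales $\int\alpha$ resembles a Brownian motion $\sigma W$. The least cost of a drift that keeps $\sigma W$ in a set is $-\sigma^2$ times the log-probability of the set, and the optimal drift conditions $\sigma W$ on the set.

Transient impact seems to destroy this argument, since the cost becomes nonlocal. However, the impact also changes the unconstrained strategy, and the two changes match. For the kernel $t^{-\beta}$, the unconstrained inventory resembles a fractional Brownian motion with Hurst index $\beta/2$. The impact cost is, up to a constant, the squared Cameron--Martin norm of that same process.

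\paragraph{Contributions.} We turn this heuristic into two theorems.
\begin{enumerate}
\item[(i)] Theorem~\ref{T:capacity} treats completely monotone kernels and nondegenerate short-memory signals with enough moments, without a rate constraint. It gives the exact long-run loss from a large limit $C$. The loss has order $C^{-2/\beta}$ for power-law decay and $C^{-2}$ for integrable decay. The optimal inventory is close, in time average, to a conditioned fractional Brownian motion. Proposition~\ref{P:sharp} shows that the moment threshold cannot be lowered.
\item[(ii)] Theorem~\ref{T:fast} treats fast signals on a fixed horizon, with a square-integrable non-negative definite kernel and bounds on both rate and inventory. Under Assumption~\ref{A:fast}, it gives the limiting cost of the inventory bounds and the limiting law of the optimal inventory.
\end{enumerate}
The main difficulty is that the bounds hold almost surely, while a central limit theorem controls only typical paths. We overcome it with two adapted multiscale corrections, Lemmas~\ref{L:confine} and \ref{L:safe}. Our results are asymptotic. They do not cover random bounds or terminal equality constraints.

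\paragraph{Related literature.} The unconstrained propagator problem is solved in \cite{AN}, and in \cite{FSS} for Gaussian signals and power-law decay. Smerlak \cite{Sm} shows that under power-law impact the stationary unconstrained trader uses a fractional derivative of the signal, and notes that the position then has no finite-variance stationary version. Lagrangian methods for sizing a store with market impact are developed in \cite{CFGZ}. Regret bounds for online trading with storage are obtained in \cite{AKK}.

The closest quantitative results concern costs that are local in time. Inverse-square laws for buffers with convex costs go back to Berry and Gallager \cite{BG}. Lifshits and Setterqvist \cite{LSe} find the least energy needed for Markovian pursuit of a Brownian path within a band, and their constant is the one that appears here for integrable kernels. We know of no earlier determination of the exponent, the constant or the limiting inventory for power-law impact.

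The link between quadratic control costs and log-probabilities is due to Fleming \cite{Fl}, Föllmer \cite{Fo} and Boué and Dupuis \cite{BD}. We use it in the form given by Lehec \cite{Le}. The small ball constant is that of Li and Linde \cite{LL}. The factorization of the kernel is known from fluctuation theory \cite{Kw}. Nutz and Voss \cite{NV} bound quadratic tracking costs by the roughness of the target. Lemma~\ref{L:confine} is a bound of that kind for hard constraints and nonlocal costs.

\paragraph{Outline.} Section~\ref{S:main} states the results and Section~\ref{S:app} applies them. Section~\ref{S:reminder} collects known tools. Sections~\ref{S:proof1} and \ref{S:proof2} contain the proofs.

\paragraph{Notations.} The probability space carries a measure-preserving flow $(\theta_t)_{t\in\R}$, with $\theta_1$ ergodic, and a filtration $\F_t=\theta_t^{-1}\F_0$. We write $\E_t=\E[\,\cdot\,|\F_t]$. A progressively measurable process $z$ is \textit{stationary} if $z_t=z_0\circ\theta_t$.

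The norm of $L^p(\P)$ is $\|\cdot\|_p$. The norm and inner product of $L^2(\d t)$ are $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$. A \textit{control} on $[0,T]$ is a progressively measurable process with $\|v\|^2:=\E\int_0^Tv_t^2\d t<\infty$. We write $(f*v)_t=\int_0^tf(t-s)v_s\d s$ and $(f*\d W)_t=\int_0^tf(t-s)\d W_s$. Kernels, controls and processes started from zero are extended by zero to negative times. Relative entropy is denoted by $\Ent$. The constant $c$ may change from line to line.

\section{Problem formulation and main theoretical results}\label{S:main}

\subsection{Problem formulation}

An agent trades at rate $u$ and holds $X^u_t=X_0+\int_0^tu_s\d s$. Given a slippage coefficient $\gamma>0$, a Volterra kernel $K$ and a signal $\alpha$, she minimizes the functional of \cite{ADP},
\begin{equation}\label{eq:J}
\J_T(u)=\E\int_0^T\Big(\frac\gamma2u_t+(\K u)_t-\alpha_t\Big)u_t\,\d t,\qquad (\K u)_t=\int_0^tK(t,s)u_s\d s .
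\end{equation}
Our kernels are non-negative definite. Hence $\J_T$ is strongly convex and has a unique minimizer on each non-empty closed convex set of controls.

\begin{definition}
A stationary process $z$ has short memory of order $p\ge2$ if $z_0\in L^p$ and $\int_0^\infty\|\E_0z_t\|_p\,\d t<\infty$. It is then centered, and its long-run variance is $\Sigma(z):=2\int_0^\infty\E[z_0z_t]\,\d t$.
\end{definition}

The function $t\mapsto\|\E_0z_t\|_p$ is non-increasing, by stationarity and Jensen's inequality.

\begin{definition}\label{D:kernel}
Let $G(t)=\int_{(0,\infty)}e^{-rt}\nu(\d r)$ be integrable near zero, with $\nu$ a non-negative measure, and set
\[
q(\omega)=\gamma+\int\frac{2r}{r^2+\omega^2}\,\nu(\d r).
\]
The kernel $K(t,s)=G(t-s)1_{s<t}$ has index $H\in(0,\frac12]$ if $q(\omega)\sim g|\omega|^{2H-1}$ as $\omega\to0$, for some $g>0$.
\end{definition}

\begin{example}\label{E:kernels}
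The power law $G(t)=c_0t^{-\beta}$, $0<\beta<1$, has
\[
H=\frac\beta2,\qquad g=2c_0\,\Gamma(1-\beta)\sin\frac{\pi\beta}2 .
\]
An integrable completely monotone $G$, such as zero or a finite sum of exponentials, has $H=\frac12$ and $g=\gamma+2\int_0^\infty G$.
\end{example}

\subsection{The solution for a large capacity}

Fix a kernel of index $H$, a stationary signal $\alpha$ with short memory, and $X_0=0$. For $0<C\le\infty$ let
\[
V_T(C)=\sup\big\{-\J_T(u):\ |X^u_t|\le C\text{ for all }t\le T\text{, a.s.}\big\},
\]
and let $\hat X^{C,T}$ be the optimal inventory. This describes a position limit $C$, or a battery of capacity $2C$ that starts half full. The objects in the solution are built in two steps.

\textbf{First step.} We filter the signal through the kernel. Define $b$ and $\phi$ by
\begin{equation}\label{eq:b}
b(z)=\exp\Big(-\frac1\pi\int_0^\infty\frac{\log q(zx)}{1+x^2}\d x\Big)=z\int_0^\infty e^{-zt}\phi(t)\d t,\qquad z>0 .
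\end{equation}
Lemma~\ref{L:factor} shows that $\phi$ is completely monotone with $\phi(0)=\gamma^{-1/2}$. Thus $\d\phi=\phi(0)\delta_0+\phi'(t)\d t$ has total variation at most $2\gamma^{-1/2}$. Set
\begin{equation}\label{eq:eta}
\eta_t=\int_{[0,\infty)}\E_t[\alpha_{t+s}]\,\d\phi(s),\qquad V_\infty=\tfrac12\E[\eta_0^2],\qquad\Theta=\Sigma(\eta).
\end{equation}
Since $\|\E_0\eta_t\|_p\le2\gamma^{-1/2}\|\E_0\alpha_t\|_p$, the process $\eta$ has short memory of the same order as $\alpha$.

\textbf{Second step.} We introduce the Riemann--Liouville fractional Brownian motion and its small ball constant,
\begin{equation}\label{eq:kappa}
R^H_t=\int_0^t\frac{(t-s)^{H-1/2}}{\Gamma(H+\frac12)}\d W_s,\qquad
\kappa_H=-\lim_{\varepsilon\downarrow0}\varepsilon^{1/H}\log\P\Big(\sup_{[0,1]}|R^H|\le\varepsilon\Big).
\end{equation}
The limit exists in $(0,\infty)$ by \cite{LL}, and $\kappa_{1/2}=\pi^2/8$. Let $R=\sqrt{\Theta/g}\,R^H$, and let $\bar R^{C,T}$ have the law of $R$ conditioned on $\sup_{[0,T]}|R|\le C$.

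We write $\Lim f(C,T)=l$ when $\lim_{C\to\infty}\limsup_{T\to\infty}|f(C,T)-l|=0$. The iterated upper and lower limits, taken in the same order, are $\Limsup$ and $\Liminf$.

\begin{theorem}\label{T:capacity}
Let the kernel have index $H$. Assume that $\alpha$ has short memory of some order $p_0>2+1/H$ and that $\Theta>0$. Then $V_T(\infty)/T\to V_\infty$ as $T\to\infty$, and the following hold.
\begin{enumerate}
\item[(i)] The long-run cost of the limit satisfies
\begin{equation}\label{eq:law}
\Lim\ C^{1/H}\Big(V_\infty-\frac{V_T(C)}T\Big)=\kappa_H\,\Theta\Big(\frac\Theta g\Big)^{1/(2H)} .
\end{equation}
\item[(ii)] With the infimum taken over all couplings of the two processes,
\[
\Lim\ \inf\ \frac1{CT}\,\E\int_0^T\big|\hat X^{C,T}_t-\bar R^{C,T}_t\big|\,\d t=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proposition}\label{P:sharp}
For each kernel of index $H$ and each $p\in(2,2+1/H)$, there is a signal with short memory of order $p$ and $\Theta>0$ such that $\Limsup C^{1/H}(V_\infty-V_T(C)/T)=\infty$.
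\end{proposition}

Both statements are proved in Section~\ref{S:proof1}.

\subsection{The solution for fast signals with rate constraints}

Now fix $T$, and let $K\in L^2([0,T]^2)$ be any Volterra kernel with $\langle f,\K f\rangle\ge0$ for all $f\in L^2$. In the filtration $(\F_{nt})_{t\le T}$ consider the signal
\[
\alpha^n_t=m_t+\sqrt n\,a_{nt},
\]
where $m\in L^2(0,T)$ is a deterministic forecast and $a$ is stationary. The constraints are
\begin{equation}\label{eq:constraints}
u_t\in\sqrt n\,I,\qquad X^u\in\Cc:=\{x\in C[0,T]:X^{\min}\le x\le X^{\max}\}.
\end{equation}
Here $I$ is a closed interval, possibly $\R$, with $0$ in its interior, and $-\infty\le X^{\min}<X_0<X^{\max}\le\infty$. With this scaling both constraints affect the limit. The \textit{myopic rate} $\xi_t$ is the projection of $a_t/\gamma$ onto $I$.

\begin{assumption}\label{A:fast}
The variable $a_0$ has all moments, and $f(a)-\E f(a_0)$ has short memory of every order for each Lipschitz $f$. Moreover,
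\[
\E\xi_0=0,\qquad\P(a_0/\gamma\in\partial I)=0,\qquad\chi:=\P(a_0/\gamma\in I)>0,\qquad\varsigma^2:=\Sigma(\xi)>0 .
\]
\end{assumption}

A centered Gaussian Ornstein--Uhlenbeck process with a symmetric $I$ is an example. Set
\[
\Theta_*=\frac{\gamma\varsigma^2}\chi,\qquad\mathbf Q=\frac\gamma\chi\,\mathbf{id}+\K+\K^* .
\]
Let $\mathbb G$ be the law of the continuous Gaussian process $X$, started at $X_0$, for which $\int_0^Tf\,\d X$ has mean $\langle f,\mathbf Q^{-1}m\rangle$ and variance $\Theta_*\langle f,\mathbf Q^{-1}f\rangle$.

\begin{theorem}\label{T:fast}
Let Assumption~\ref{A:fast} hold. Let $\hat X^n$ and $J_n$ be the optimal inventory and the minimal cost under \eqref{eq:constraints}. Let $J_n^0$ be the minimal cost under the rate constraint alone. As $n\to\infty$,
\[
J_n-J_n^0\longrightarrow-\Theta_*\log\mathbb G(\Cc),
\]
and $\hat X^n$ converges in law in $C[0,T]$ to $\mathbb G(\,\cdot\,|\,\Cc)$.
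\end{theorem}

The proof is in Section~\ref{S:proof2}. The case $\Cc=C[0,T]$ shows that $\mathbb G$ is the limiting law of the optimal inventory without inventory bounds. In the limit, imposing the bounds therefore amounts to conditioning on them.

\section{Application to position limits and energy storage}\label{S:app}

\subsection{Position limits}

Suppose that $\E_t\alpha_{t+s}=e^{-\varkappa s}\alpha_t$, as for a centered Ornstein--Uhlenbeck signal with or without jumps, and that $\alpha_0\neq0$ has a moment of order above $2+1/H$. Then $\eta=b(\varkappa)\alpha$, so
\[
V_\infty=\tfrac12b(\varkappa)^2\,\E[\alpha_0^2],\qquad\Theta=4V_\infty/\varkappa .
\]
For square-root decay, $G(t)=c_0t^{-1/2}$, we have $H=\frac14$ and $g=c_0\sqrt{2\pi}$. The long-run loss is asymptotic to
\[
\frac{\kappa_{1/4}\,\Theta^3}{2\pi c_0^2\,C^4}.
\]
Doubling a large limit divides its cost by $16$. For every finite sum of exponential kernels the factor is $4$. A fixed Markovian approximation of a power law therefore eventually gives the wrong order for the value of a limit.

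\subsection{Battery sizing}

Let the price be a constant minus $\alpha_t$. The functional \eqref{eq:J} values the final charge at the mean price. Valuing it at the final price changes $V_T(C)$ by at most $C\|\alpha_0\|_1$, which does not affect \eqref{eq:law}. For an integrable kernel and capacity $X^{\max}=2C$, the long-run loss in Theorem~\ref{T:capacity} is asymptotic to
\[
\frac{\pi^2\Theta^2}{2g\,(X^{\max})^2}.
\]
For any index, let $\Lambda$ be the right-hand side of \eqref{eq:law}. The function $V(C)=\liminf_TV_T(C)/T$ is concave. By the monotone density theorem, its one-sided derivatives satisfy $V'(C)\sim H^{-1}\Lambda C^{-1-1/H}$. If a unit of $C$ is rented at a price $r$ per unit of time, the optimal size is thus asymptotic to $(\Lambda/(Hr))^{H/(1+H)}$ as $r\downarrow0$.

In Theorem~\ref{T:fast} the power rating enters through two numbers only. One is the variance $\varsigma^2$. The other is the fraction $\chi$ of time during which the myopic rate is not saturated, which raises the effective slippage from $\gamma$ to $\gamma/\chi$.

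\section{A reminder on short memory, entropy and Gaussian inequalities}\label{S:reminder}

\begin{lemma}\label{L:short}
Let $z$ have short memory of order $p>2$.
\begin{enumerate}
\item[(i)] For deterministic $f\in L^2$ with compact support, $\|\int f(t)z_t\d t\|_p\le c|f|_2$.
\item[(ii)] We have $\int_0^tz_s\d s=M_t-\Psi_t+\Psi_0$, where $\Psi$ is stationary and in $L^p$, and $M$ is a martingale with stationary increments and $\E M_1^2=\Sigma(z)$.
\item[(iii)] As the integer $\ell\to\infty$, the conditional law of $M_\ell/\sqrt\ell$ given $\F_0$ converges weakly, in probability, to $\mathcal N(0,\Sigma(z))$. The process $n^{-1/2}\int_0^{nt}z_s\d s$ converges in law in $C[0,T]$ to $\sqrt{\Sigma(z)}\,W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\in(i-1,i]$ write $z_t=\sum_{j\ge0}(\E_{i-j}-\E_{i-j-1})z_t$. For fixed $j$, the integrals of the $j$th term against $f$ over $(i-1,i]$ are martingale differences in $i$. By the Burkholder and Minkowski inequalities, their sum has norm at most $c\|\E_0z_{(j-1)^+}\|_p|f|_2$. Summing over $j$ gives (i).

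Part (ii) is Gordin's decomposition \cite{Go}, with $\Psi_t=\int_t^\infty\E_tz_s\d s$. Part (iii) follows from the conditional central limit theorem for stationary ergodic martingale differences \cite{DM}. Tightness follows from (i) and Kolmogorov's criterion.
\end{proof}

\begin{lemma}\label{L:entropy}
Let $\W$ be the law of $x+sW$ on $C[0,T]$, where $s>0$.
\begin{enumerate}
\item[(i)] If $W$ is a Brownian motion and $v$ a control in the same filtration, the law $\mu$ of $x+sW+\int_0^\cdot v$ satisfies $s^2\Ent(\mu|\W)\le\frac12\|v\|^2$.
\item[(ii)] Every $\mu$ of finite entropy arises in this way, on some filtered space, with equality.
\item[(iii)] In (i), the process $\E[v_t|W]$ is a control in the filtration of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) and (ii) see \cite[Proposition 1 and Theorem 2]{Le}. Part (iii) holds because the increments of $W$ after $t$ are independent of $(v_t,W_{\cdot\wedge t})$.
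\end{proof}

Let $Z$ be a centered continuous Gaussian process and $\mathcal K$ a closed symmetric convex set of paths. We use two classical inequalities; see \cite{LSh}.
\begin{itemize}
\item \textit{Anderson's inequality:} $\P(Z+f\in\mathcal K)\le\P(Z\in\mathcal K)$ for deterministic $f$.
\item \textit{The Khatri--Šidák inequality:} $\P(|l|\le x\mid Z\in\mathcal K)\ge\P(|l|\le x)$ for each centered variable $l$ that is jointly Gaussian with $Z$.
\end{itemize}

\section{Proof of Theorem~\ref{T:capacity} and Proposition~\ref{P:sharp}}\label{S:proof1}

Fix $p\in(2+1/H,p_0)$ and set
\[
\sigma=\sqrt\Theta,\qquad\lambda=\kappa_H(\Theta/g)^{1/(2H)},\qquad\rho=(TC^{-1/H})^{1/2}.
\]
Constants $c$ in this section do not depend on $C$ or $T$. Let
\[
\phi_H(t)=\frac{t^{H-1/2}}{\sqrt g\,\Gamma(H+\frac12)},\qquad\tilde\phi=1_{[0,1]}*\phi_H,
\]
so that $R=\sigma\phi_H*\d W$. By scaling, \eqref{eq:kappa} reads
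\begin{equation}\label{eq:PL}
P_L(x):=\P\Big(\sup_{[0,L]}|R|\le x\Big),\qquad-\log P_L(x)\sim\lambda Lx^{-1/H}\quad(L\to\infty).
\end{equation}

\subsection{Factorization of the impact cost}

Write $\Delta_hf=f(\cdot+h)-f$, viewed as a function on $\R$.

\begin{lemma}\label{L:factor}
The function $\phi$ in \eqref{eq:b} exists and is completely monotone, with $\phi(0)=\gamma^{-1/2}$ and $\phi\sim\phi_H$ at infinity. There is a completely monotone $k$ such that $\A u:=\sqrt\gamma\,u+k*u$ has the following properties.
\begin{enumerate}
\item[(i)] $\phi*\A u=\int_0^\cdot u$ and $\A^{-1}w=\d\phi*w$.
\item[(ii)] $\sqrt\gamma+\int_0^hk\le c\max(1,h^{1/2-H})$, and $k\in L^2(1,\infty)$.
\item[(iii)] If $u\in L^2$ vanishes outside $[0,T]$, then $\int_0^\infty(\A u)^2=\gamma|u|_2^2+2\langle u,\K u\rangle$.
\item[(iv)] $|\Delta_h\phi|_2+|\Delta_h\tilde\phi|_2\le c\min(h^{1/2},h^H)$, and $|\Delta_h(\phi-\tilde\phi)|_2=o(h^H)$ as $h\to\infty$.
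\end{enumerate}
\end{lemma}

\begin{proof}
We use \cite[Theorems 6.2, 6.10 and 7.3]{SSV}. A nonzero function $f$ is complete Bernstein if and only if $1/f$ is Stieltjes, if and only if $f(x)/x$ is Stieltjes, if and only if
\[
\log f(x)=c+\int_0^\infty\Big(\frac t{1+t^2}-\frac1{t+x}\Big)\vartheta(t)\d t\quad\text{with }0\le\vartheta\le1.
\]
The function $q(\sqrt x)$ is Stieltjes. Apply the last formula to its reciprocal and substitute $t=r^2$. This gives $1/q(\omega)=|b(\mathrm i\omega)|^2$, where
\[
\log b(z)=c'+\int_0^\infty\Big(\frac r{1+r^2}-\frac1{r+z}\Big)\vartheta(r^2)\d r .
\]
This $b$ is complete Bernstein. It agrees with \eqref{eq:b} because $\frac2\pi\int_0^\infty\frac r{r^2+z^2x^2}\frac{\d x}{1+x^2}=\frac1{r+z}$.

The function $q(\omega)$ is comparable to $\max(1,|\omega|^{2H-1})$. Dominated convergence in \eqref{eq:b} gives $b(\infty)=\gamma^{-1/2}$ and $b(z)\sim g^{-1/2}z^{1/2-H}$ at zero. The Stieltjes functions $b(z)/z$ and $1/b(z)-\sqrt\gamma$ are Laplace transforms of completely monotone functions $\phi$ and $k$. Karamata's theorem and monotonicity give $\phi\sim\phi_H$.

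Part (i) follows by taking Laplace transforms. Part (ii) follows from $\sqrt\gamma+\int_0^hk\le e/b(1/h)$ and $hk(h)\le\int_0^hk$. In (iii), $\A u\in L^2(\R_+)$ by (ii), and both sides equal $(2\pi)^{-1}\int q|\hat u|^2$ by Plancherel's theorem.

For (iv), monotonicity gives $(\phi(r)-\phi(r+h))^2\le\phi(r)^2-\phi(r+h)^2$ for $r\ge0$. Hence $|\Delta_h\phi|_2^2\le2\int_0^h\phi^2\le c\min(h,h^{2H})$. Also $|\Delta_h\tilde\phi|_2\le|\Delta_h\phi_H|_2=ch^H$ and $|\Delta_h\tilde\phi|_2\le h|\Delta_1\phi_H|_2$. This proves the first bound.

Since $\phi_H-\tilde\phi\in L^2$, it remains to show that $\phi^h(t):=h^{1/2-H}\phi(ht)$ satisfies $|\Delta_1(\phi^h-\phi_H)|_2\to0$. On $[-1,L]$ this is dominated convergence. By convexity and monotonicity,
\[
\int_L^\infty(\Delta_1\phi^h)^2\le|\Delta_1\phi^h(L)|\,\phi^h(L).
\]
The right-hand side tends to zero when $h\to\infty$ and then $L\to\infty$.
\end{proof}

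\subsection{Reduction to a confinement problem}

A control $v$ \textit{confines} an adapted continuous process $Z$ to level $C$ if $|Z+\phi*v|\le C$ on $[0,T]$ almost surely. Let $\D(Z,C)$ be the infimum of $\|v\|$ over such controls. Adding controls gives
\begin{equation}\label{eq:triangle}
\D(Z+Z',C+C')\le\D(Z,C)+\D(Z',C').
\end{equation}
Enlarging the filtration by independent variables does not change $\D(Z,C)$. Indeed, averaging over them preserves confinement and does not increase the norm. Set
\[
Y=\phi*\eta .
\]
By Lemma~\ref{L:factor}(i), $X^u=Y+\phi*(\A u-\eta)$. So $u$ respects the limit if and only if $\A u-\eta$ confines $Y$ to level $C$.

\begin{lemma}\label{L:reduce}
Assume only that $\alpha$ has short memory of order $2$. Every control $u$ satisfies
\begin{equation}\label{eq:upper}
-\J_T(u)\le TV_\infty-\tfrac12\|\A u-\eta\|^2+c .
\end{equation}
For fixed $C<\infty$, we have $V_T(C)=TV_\infty-\frac12\D(Y,C)^2+O(\sqrt T)$ as $T\to\infty$.
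\end{lemma}

\begin{proof}
Extend $u$ by zero after $T$ and set $w=\A u$. For $r>T$ the variable $w_r$ is $\F_T$-measurable, so $|\E[\alpha_{r+s}w_r]|\le\|\E_0\alpha_{r-T}\|_2\|w_r\|_2$. We may therefore insert $u=\d\phi*w$ and use Fubini's theorem, which gives $\E\int_0^T\alpha u=\int_0^\infty\E[\eta_rw_r]\d r$. By Lemma~\ref{L:factor}(iii),
\begin{equation}\label{eq:square}
-\J_T(u)=TV_\infty-\tfrac12\|w-\eta\|^2+\int_T^\infty\E\big[w_r\,\E_T\eta_r-\tfrac12w_r^2\big]\d r .
\end{equation}
The last integral lies between $-c-\E\int_T^\infty w^2$ and $c$. This proves \eqref{eq:upper} and the upper bound on $V_T(C)$.

Conversely, let $v$ confine $Y$ to level $C$. Since $-\eta$ also does, we may assume $\|v\|\le\|\eta\|$. Then $u=\A^{-1}(\eta+v)$ respects the limit and $\|u\|^2\le cT$. For large $T$, choose a deterministic $T'\in[T-\sqrt T,T]$ with $\E\int_{T'-1}^{T'}u^2\le c\sqrt T$, and stop trading at $T'$. For $r>T'$,
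\[
\A(u1_{[0,T']})_r=\int_0^{T'-1}k(r-s)\d X^u_s+\int_{T'-1}^{T'}k(r-s)u_s\d s .
\]
The first term is bounded in absolute value by $2Ck(r-T'+1)$, by the second mean value theorem. By Young's inequality, the second has squared $L^2(\d r)$ norm at most $c\int_{T'-1}^{T'}u^2$. Hence \eqref{eq:square} with horizon $T'$ gives
\[
V_T(C)\ge TV_\infty-\tfrac12\|v\|^2-c(C^2+\sqrt T).\qedhere
\]
\end{proof}

\subsection{Confining a process with small increments}

Call a continuous process $Z$ on $[0,T]$ \textit{$(\delta,N)$-small} if $Z_0=0$ and
\[
\|Z_t-Z_s\|_p\le\min\big(N|t-s|^{1/2},\ N+\delta|t-s|^H\big)\quad\text{for all }s,t.
\]

\begin{lemma}\label{L:confine}
There is a constant $c_1$ with the following property. For $\delta\in(0,1]$ and $N>0$ there is $C_0(\delta,N)$ such that, for all $C\ge C_0$, all $T$ and every filtration, each adapted $(\delta,N)$-small process is confined to level $C$ by a control with $\|v\|\le c_1\delta\rho$.
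\end{lemma}

\begin{proof}
We remove the coarsest scale of $Z$ and truncate each finer scale. Let $h_j=2^{-j}C^{1/H}$. Let $Z^j$ be the piecewise linear process with value $Z_{(i-1)h_j}$ at time $ih_j$. It is adapted, and $Z^j\to Z$ uniformly. Put $D^j=Z^j-Z^{j-1}$ and
\[
\omega(h)=\min\big(N(4h)^{1/2},N+\delta(4h)^H\big),\qquad\epsilon(h)=\frac{\omega(h)}{\min(h^{1/2},h^H)} .
\]
Then $\epsilon$ is bounded, $\limsup_{h\to\infty}\epsilon(h)\le2\delta$, and $\|D^j_t\|_p+h_j\|\dot D^j_t\|_p\le3\omega(h_j)$.

Since $H(p-2)>1$, we can choose $\vartheta>0$ with $2\tau:=(H-\vartheta)(p-2)-1>0$. The levels $C_j=(2^\vartheta-1)2^{-j\vartheta}C$, $j\ge1$, sum to $C$. Define
\[
U^0=Z^0,\qquad U^j=\operatorname{sign}(D^j)(|D^j|-C_j)^+\quad(j\ge1).
\]
For $j\geq1$, both $U^j$ and $\dot U^j$ vanish almost everywhere on $\{|D^j|\le C_j\}$. The Hölder and Markov inequalities give
\begin{equation}\label{eq:Uj}
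\|U^j_t\|_2+h_j\|\dot U^j_t\|_2\le c\,\omega(h_j)\big(\omega(h_j)/C_j\big)^{p/2-1}.
\end{equation}

Next, let $U$ be absolutely continuous with $U_0=0$. Split $k$ at $h$, and integrate the part on $(h,\infty)$ by parts. That part has total variation at most $2k(h)\le2h^{-1}\int_0^hk$. Young's inequality and Lemma~\ref{L:factor}(ii) yield, on $[0,T]$,
\begin{equation}\label{eq:energy}
|\A\dot U|_2\le c\max(1,h^{1/2-H})\big(|\dot U|_2+h^{-1}|U|_2\big).
\end{equation}
Take $h=h_j$ and use \eqref{eq:Uj}. For $j\ge1$ this gives
\begin{equation}\label{eq:fine}
\|\A\dot U^j\|\le c\sqrt T\,\epsilon(h_j)^{p/2}h_j^{-1/2}(h_j^H/C_j)^{p/2-1}=c\rho\,\epsilon(h_j)^{p/2}2^{-j\tau}.
\end{equation}

To estimate $U^0$, define $h_j$, $Z^j$ and $D^j$ by the same formulas for $j\le0$. Since $Z^j=0$ on $[0,T]$ once $h_j\ge T$, we have $U^0=\sum_{j\le0}D^j$, a finite sum. Applying \eqref{eq:energy} to each term gives
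\begin{equation}\label{eq:coarse}
\|\A\dot U^0\|\le c\sqrt T\sum_{j\le0}\epsilon(h_j)h_j^{-1/2}=c\rho\sum_{j\le0}\epsilon(h_j)2^{j/2}.
\end{equation}

By \eqref{eq:fine} and \eqref{eq:coarse}, the series $v=-\sum_{j\ge0}\A\dot U^j$ converges. As $C\to\infty$, every $h_j$ tends to infinity, so dominated convergence gives $\|v\|\le c_1\delta\rho$ for $C\ge C_0(\delta,N)$. Finally, convolution with $\phi$ is continuous from $L^2(0,T)$ to $C[0,T]$. Hence $Z+\phi*v=\sum_{j\ge1}(D^j-U^j)$, which is bounded by $\sum_jC_j=C$.
\end{proof}

\subsection{Coupling the signal with a Brownian motion}

Controls must be transferred in both directions between the signal and a Brownian motion. A fixed delay makes this possible. For an integer $\ell\ge1$, write $(SZ)_t=Z_{t-\ell}$.

\begin{lemma}\label{L:couple}
For each $\delta>0$ there are $\ell$, $N$, an enlargement $(\F_t^+)$ of $(\F_t)$ by independent variables, and a Brownian motion $W$ with the following properties, where $Y^W=\sigma\phi*\d W$.
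\begin{enumerate}
\item[(i)] The process $SW$ is $(\F^+_t)$-adapted.
\item[(ii)] The process $W$ is a Brownian motion in a filtration $(\mathcal G_t)$ with $\F_{t-\ell}\subset\mathcal G_t$.
\item[(iii)] Both $Y-SY^W$ and $Y^W-SY$ are $(\delta,N)$-small, for every $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{L:short} to $\eta$ and set $\zeta_i=\ell^{-1/2}(M_{(i+1)\ell}-M_{i\ell})$. Add independent uniform variables $\upsilon_i$ and independent Brownian bridges of length $\ell$, indexed by $i\ge0$. Let $\F_t^+$ be generated by $\F_t$ and all the added variables. Let $\mathcal H_i$ be generated by $\F_{i\ell}$ and the added variables of index less than $i$.

Let $F_i$ be the conditional distribution function of $\zeta_i$ given $\F_{i\ell}$, and $\Phi$ the standard normal one. Define
\[
\zeta_i'=\Phi^{-1}\big((1-\upsilon_i)F_i(\zeta_i-)+\upsilon_iF_i(\zeta_i)\big).
\]
This variable is standard normal, independent of $\mathcal H_i$, and $\mathcal H_{i+1}$-measurable. Build $W$ on $[i\ell,(i+1)\ell]$ from the increment $\sqrt\ell\,\zeta_i'$ and the $i$th bridge. Then (i) holds. Part (ii) holds with $\mathcal G_t=\mathcal H_i\vee\sigma(W_s,s\le t)$ for $t\in[i\ell,(i+1)\ell)$.

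By Lemma~\ref{L:short}(iii), $\sup_x|F_0(x)-\Phi(x/\sigma)|\to0$ in probability as $\ell\to\infty$. Thus $\zeta_0-\sigma\zeta_0'\to0$ in probability. These variables are bounded in $L^{p_0}$, so $d_\ell:=\|\zeta_0-\sigma\zeta_0'\|_p\to0$.

Let $f$ have compact support in $\R_+$ and finite total variation $|f|_{TV}$ on $\R$. Let $\bar f$ be obtained by averaging $f$ over each block $[i\ell,(i+1)\ell)$. We claim that
\begin{equation}\label{eq:couple}
\Big\|\int f(r)(\eta_r\d r-\sigma\d W_r)\Big\|_p\le c\,d_\ell|f|_2+c\sqrt\ell\,|f|_{TV}.
\end{equation}
Replacing $f$ by $\bar f$ costs at most $c|f-\bar f|_2\le c\sqrt\ell|f|_{TV}$, by Lemma~\ref{L:short}(i). The contribution of $\Psi$ is at most $c|f|_{TV}$, by summation by parts. What remains is a weighted sum of the $(\mathcal H_i)$-martingale differences $\zeta_i-\sigma\zeta_i'$. Burkholder's inequality bounds it by $cd_\ell|f|_2$. This proves \eqref{eq:couple}.

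Take $f(r)=(\phi(t-r)-\phi(s-r))1_{r\ge0}$, for which $|f|_{TV}\le4\phi(0)$. By Lemmas~\ref{L:short}(i) and \ref{L:factor}(iv), the increments of $Y$ and $Y^W$ have norm at most $c|t-s|^{1/2}$. With \eqref{eq:couple}, this shows that $Y-Y^W$ is $(\delta,N)$-small for large $\ell$ and a suitable $N$. It also shows that $Y-SY$ and $Y^W-SY^W$ are $(0,2c\sqrt\ell)$-small. Part (iii) follows after increasing $N$.
\end{proof}

\subsection{Putting everything together to prove Theorem~\ref{T:capacity}}

\begin{proof}[Proof of part (i)]
Let $s_*=\sqrt{2\Theta\lambda}$. By Lemma~\ref{L:reduce}, it suffices to prove
\begin{equation}\label{eq:goal}
\Lim\ \rho^{-1}\D(Y,C)=s_* .
\end{equation}
The limit $V_T(\infty)/T\to V_\infty$ then follows from $V_T(C)\le V_T(\infty)\le TV_\infty+c$.

Fix $\varepsilon\in(0,1)$, and choose $\delta\le\varepsilon$ with $c_1\delta\varepsilon^{-1/(2H)}\le\varepsilon$. By Lemma~\ref{L:confine}, for fixed $N$ and large $C$, an adapted $(\delta,N)$-small process can be confined to level $\varepsilon C$ by a control of norm at most $\varepsilon\rho$. Take $W$ from Lemma~\ref{L:couple}, applied with $\delta/2$.

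\textit{Lower bound.} Work in $(\mathcal G_t)$. If $v$ confines $Y$ in $(\F_t)$, then $Sv$ confines $SY$ in $(\mathcal G_t)$. So \eqref{eq:triangle} gives, for large $C$,
\begin{equation}\label{eq:lower}
\D(Y^W,(1+\varepsilon)C)\le\D(Y,C)+\varepsilon\rho,
\end{equation}
with the left side computed in $(\mathcal G_t)$ and the right side in $(\F_t)$. A law carried by a set $\mathcal K$ has entropy at least $-\log\W(\mathcal K)$. Hence Lemma~\ref{L:entropy}(i) gives
\[
\D(Y^W,C)^2\ge-2\Theta\log\P\Big(\sup_{[0,T]}|Y^W|\le C\Big).
\]
Divide $[0,T]$ into windows of length $h=LC^{1/H}$. On each window, $Y^W$ is a function of the past plus an independent copy of $Y^W$. By Anderson's inequality, the last probability is at most $\P(\sup_{[0,h]}|Y^W|\le C)^{\lfloor T/h\rfloor}$.

Since $\phi\sim\phi_H$, the process $C^{-1}Y^W_{C^{1/H}t}$ converges to $R$ in finite-dimensional distributions. Restricting the supremum to finite sets of times gives $\limsup_C\P(\sup_{[0,h]}|Y^W|\le C)\le P_L(1)$. Letting $L\to\infty$ and using \eqref{eq:PL}, we get $\Liminf\rho^{-1}\D(Y^W,C)\ge s_*$. Now \eqref{eq:lower} and $\varepsilon\downarrow0$ prove the lower bound in \eqref{eq:goal}.

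\textit{Upper bound.} Let $\mu$ be the law of $\sigma W$ conditioned on $\sup_{[0,T]}|R|\le C$. Its entropy is $-\log P_T(C)$. Take the drift of Lemma~\ref{L:entropy}(ii) and replace it by its conditional expectation given the driving Brownian motion. This preserves the bound $|R+\phi_H*v|\le C$ and does not increase the norm. Since $\mu$ is the only law of least entropy among those satisfying the bound, the new drift still produces $\mu$.

We thus obtain a $W$-adapted control $v^W$ such that, with $B=W+\sigma^{-1}\int_0^\cdot v^W$,
\[
\|v^W\|^2=-2\Theta\log P_T(C),\qquad\bar R:=\sigma\phi_H*\d B\ \text{ has the law of }\bar R^{C,T}.
\]
The Khatri--Šidák inequality gives, uniformly in $C$ and $T$,
\begin{equation}\label{eq:sidak}
\Big\|\int_0^Tf\,\d B\Big\|_p\le c|f|_2 .
\end{equation}
Since $\sigma\tilde\phi*\d B=1_{[0,1]}*\bar R$, we have
\begin{equation}\label{eq:decomp}
Y+\phi*Sv^W=S(1_{[0,1]}*\bar R)+D,\qquad D=(Y-SY^W)+S\big(\sigma(\phi-\tilde\phi)*\d B\big).
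\end{equation}
The first term on the right is bounded by $C$. The process $D$ is $(\F_t^+)$-adapted. By \eqref{eq:sidak} and Lemmas~\ref{L:factor}(iv) and \ref{L:couple}, it is $(\delta,N)$-small for some $N$ independent of $C$ and $T$.

For large $C$, let $v^D$ confine $D$ to level $\varepsilon C$, with $\|v^D\|\le\varepsilon\rho$. Then $v'=Sv^W+v^D$ confines $Y$ to level $(1+\varepsilon)C$, and \eqref{eq:PL} gives
\begin{equation}\label{eq:vprime}
\Limsup\rho^{-1}\|v'\|\le s_*+\varepsilon .
\end{equation}
Letting $\varepsilon\downarrow0$ completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Keep the construction above, which couples $\hat X=\hat X^{C,T}$ with $\bar R$. Let $n=\lfloor T/h\rfloor$, where $h=LC^{1/H}$, and let $\osc_i$ denote the oscillation on the $i$th window.

\textit{Step 1: the controls are close.} Let $\hat u$ be optimal and $\hat v=\A\hat u-\eta$. By Lemma~\ref{L:reduce} and \eqref{eq:goal}, $\Lim\rho^{-1}\|\hat v\|=s_*$. The control $(\hat v+v')/2$ confines $Y$ to level $(1+\varepsilon)C$. The parallelogram identity, \eqref{eq:goal} and \eqref{eq:vprime} give
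\[
\Limsup\rho^{-2}\|\hat v-v'\|^2\le2s_*^2+2(s_*+\varepsilon)^2-4s_*^2(1+\varepsilon)^{-1/H}\le c\varepsilon .
\]
Hence $z=\hat v-Sv^W$ satisfies $\Limsup\rho^{-1}\|z\|\le c\sqrt\varepsilon$.

\textit{Step 2: the difference of the inventories varies slowly.} By \eqref{eq:decomp},
\[
\hat X-\bar R=\phi*z+D',\qquad D'=D+S(1_{[0,1]}*\bar R)-\bar R .
\]
By \eqref{eq:sidak}, the increments of $D'$ at lag $r$ have $L^p$ norm at most $\omega'(r)=\min(N'r^H,N'+\delta r^H)$, for some $N'$ independent of $C$ and $T$. Dyadic chaining gives $\|\osc_iD'\|_p\le2\sum_{j\ge0}2^{j/p}\omega'(2^{-j}h)$. Since $Hp>1$, this is at most $c\delta h^H$ for large $C$.

Next write $\phi=(\phi-\phi(h))^++\phi\wedge\phi(h)$. The first part is supported in $[0,h]$ and has $L^2$ norm at most $ch^H$. The second has total variation at most $2\phi(h)\le ch^{H-1/2}$. Apply the Cauchy--Schwarz inequality to the first convolution, and Young's inequality to the derivative of the second. This gives $\sum_i\osc_i(\phi*z)^2\le ch^{2H}|z|_2^2$. Since $n\sim\rho^2/L$ as $T\to\infty$, we obtain
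\begin{equation}\label{eq:osc}
\Limsup\frac1{Cn}\sum_i\E\osc_i(\hat X-\bar R)\le c_L\sqrt\varepsilon .
\end{equation}

\textit{Step 3: the bounds fix the level.} Both processes lie in $[-C,C]$. Comparing them at a maximum and at a minimum of $\bar R$ on the $i$th window shows that, throughout this window,
\begin{equation}\label{eq:pin}
|\hat X-\bar R|\le\osc_i(\hat X-\bar R)+(2C-\osc_i\bar R).
\end{equation}
It remains to show that the last term is small on average when $L$ is large. By scaling we may take $C=1$.

Fix $r\in(0,\frac12)$ and call a window \textit{narrow} if $\osc_iR\le2-4r$. On a narrow window, a path with values in $[-1,1]$ stays within $1-r$ of a point of a fixed $r$-net of $[-1,1]$. Let $c_r$ be the size of this net. Anderson's inequality, applied window by window, gives
\[
\P\Big(\sup_{[0,T]}|R|\le1,\text{ at least }rn\text{ windows are narrow}\Big)\le(2c_r)^nP_L(1-r)^{rn}P_L(1)^{(1-r)n}.
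\]
As $L\to\infty$, the exponential decay rate in $T$ of this bound tends to $\lambda\big(r(1-r)^{-1/H}+1-r\big)>\lambda$. For large $L$, the bound is therefore $o(P_T(1))$ as $T\to\infty$. It follows that $\limsup_Tn^{-1}\sum_i\E[2-\osc_i\bar R]\le6r$.

By \eqref{eq:osc} and \eqref{eq:pin}, the $\Limsup$ of the quantity in part (ii) is at most $c_L\sqrt\varepsilon+6r$. Let $\varepsilon\downarrow0$ and then $r\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{P:sharp}}

\begin{proof}
Let $p<p'<2+1/H$. Take a centered Lévy process $Z$ with a finite moment of order $p$ and an infinite moment of order $p'$. The signal $\alpha_t=\int_{-\infty}^te^{s-t}\d Z_s$ has short memory of order $p$. Here $\eta=b(1)\alpha$, so $\Theta>0$.

As $t\to\infty$, the increment $Y_{t+1}-Y_t=\int_t^{t+1}\d\phi*\eta$ converges in law to $\zeta=\int f\,\d Z$, for a bounded, integrable and nonzero function $f$. If $v$ confines $Y$ to level $C$, then
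\[
(|Y_{t+1}-Y_t|-2C)^+\le\int_t^{t+1}|\A^{-1}v| .
\]
Square this, integrate in $t$, and use $\|\A^{-1}v\|^2\le4\|v\|^2/\gamma$. Lemma~\ref{L:reduce} and Fatou's lemma give
\[
\liminf_{T\to\infty}\Big(V_\infty-\frac{V_T(C)}T\Big)\ge\frac\gamma8\,C^2\,\P(|\zeta|>3C).
\]
If the left side were $O(C^{-1/H})$, then $\zeta$ would have a finite moment of order $p'$. An infinitely divisible law has such a moment exactly when the tail of its Lévy measure does \cite[Theorem 25.3]{Sa}. This fails for $Z_1$, and hence for $\zeta$.
\end{proof}

\section{Proof of Theorem~\ref{T:fast}}\label{S:proof2}

Write $\J^n$ for the functional \eqref{eq:J} with signal $\alpha^n$. Set
\[
\xi^n_t=\sqrt n\,\xi_{nt},\qquad N^n=\int_0^\cdot\xi^n,\qquad d_t=\operatorname{dist}(a_t/\gamma,I).
\]
Constants may now depend on $T$, but not on $n$.

\subsection{The limiting problem}

Let $u=\xi^n+v$ satisfy the rate constraint. Then $(\gamma\xi^n_t-\sqrt n\,a_{nt})v_t=\gamma\sqrt n\,d_{nt}|v_t|$. Expanding the cost gives
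\begin{equation}\label{eq:expand}
\J^n(u)-\J^n(\xi^n)=\E\big[\Gamma_n(v)+\langle v,\K v+\K\xi^n-m\rangle\big]+\E\langle\xi^n,\K v\rangle,
\end{equation}
where
\[
\Gamma_n(v)=\gamma\int_0^T\big(\tfrac12v_t^2+\sqrt n\,d_{nt}|v_t|\big)\d t .
\]
Since $v$ is adapted, the last term of \eqref{eq:expand} is bounded in absolute value by $\epsilon_n\|v\|$, where
\[
\epsilon_n^2=\int_0^T\Big(\int_s^T|K(t,s)|\,\sqrt n\,\|\E_0\xi_{n(t-s)}\|_2\,\d t\Big)^2\d s .
\]
The functions $r\mapsto\sqrt n\|\E_0\xi_{nr}\|_2$ are bounded in $L^2$ and tend weakly to zero. Dominated convergence gives $\epsilon_n\to0$.

By Lemma~\ref{L:short}(i), $|\K\xi^n|_2$ is bounded in each $L^p(\P)$ by a constant times the $L^2$ norm of $K$. For a smooth kernel on $[0,T]^2$, the corresponding integral is a continuous function of $N^n$. Approximating $K$ by smooth kernels and using Lemma~\ref{L:short}(iii), we obtain convergence in law in $C[0,T]\times L^2$:
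\begin{equation}\label{eq:joint}
(N^n,\K\xi^n)\Longrightarrow(\varsigma W,Z),\qquad Z_t=\varsigma\int_0^tK(t,s)\d W_s .
\end{equation}

The limiting problem has state $X=X_0+\varsigma W+\int_0^\cdot v$ and cost
\[
\bar\J(v)=\E\Big[\frac\gamma{2\chi}|v|_2^2+\langle v,\K v+Z-m\rangle\Big].
\]
Let $\W$ be the law of $X_0+\varsigma W$, and define under $\W$ the Itô integral
\[
F(x)=\int_0^T\Big(\int_0^tK(t,s)\d x_s-m_t\Big)\d x_t .
\]
Take an orthonormal eigenbasis $(f_i)$ of $\K+\K^*$, with eigenvalues $l_i\ge0$, and put $x_i=\int f_i\d x$. Then
\[
F=\sum_i\Big[\frac{l_i}2(x_i^2-\varsigma^2)-\langle m,f_i\rangle x_i\Big],\qquad\sum_il_i^2<\infty .
\]
Computing coordinate by coordinate shows that $e^{-F/\Theta_*}$ has all moments and that $\mathbb G$ is proportional to $e^{-F/\Theta_*}\W$. Set
\[
\mathfrak f(\Cc)=-\Theta_*\log\int_{\Cc}e^{-F/\Theta_*}\d\W .
\]

\begin{lemma}\label{L:gibbs}
Let $v$ be a control, in any filtration for which $W$ is a Brownian motion, such that $X\in\Cc$ almost surely. Then the law $\mu$ of $X$ satisfies
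\[
\bar\J(v)\ge\mathfrak f(\Cc)+\Theta_*\Ent\big(\mu\,\big|\,\mathbb G(\cdot|\Cc)\big).
\]
Some $W$-adapted control with $X\in\Cc$ attains the value $\mathfrak f(\Cc)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:entropy}(i), $\mu\ll\W$. Therefore $F(X)=\int_0^T(Z+\K v-m)(\varsigma\d W+v\,\d t)$, and $\E F(X)=\E\langle v,\K v+Z-m\rangle$. The same lemma gives
\[
\bar\J(v)\ge\Theta_*\Ent(\mu|\W)+\int F\d\mu=\mathfrak f(\Cc)+\Theta_*\Ent\big(\mu\,\big|\,\mathbb G(\cdot|\Cc)\big).
\]
Lemma~\ref{L:entropy}(ii), with $\mu=\mathbb G(\cdot|\Cc)$, gives equality. Conditioning that control on $W$ preserves the constraint and, by convexity, does not increase $\bar\J$.
\end{proof}

\subsection{A fallback strategy}

Simply stopping trading near a bound would cost an amount of order $n$. We need a strategy that keeps the inventory almost constant on every path at bounded cost.

Let $f$ be Lipschitz with values in $[0,1]$ and compact support in the interior of $\gamma I$, with $\E f(a_0)>0$. Put $e_t=f(a_t)/\E f(a_0)$. Then $\E e_0=1$ and $d_te_t=0$, and there is $r>0$ such that
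\begin{equation}\label{eq:room}
\xi^n_t+we_{nt}\in\sqrt n\,I\quad\text{whenever }|w|\le r\sqrt n .
\end{equation}
A suitable choice of $f$ makes $\E e_0^2$ arbitrarily close to $1/\chi$.

\begin{lemma}\label{L:safe}
For each $\delta>0$ there are controls $u^{n,\delta}=\xi^n+v^{n,\delta}$ that satisfy the rate constraint, with
\[
\sup_{s,t\le T}\Big|\int_s^tu^{n,\delta}\Big|\le\delta\ \text{ a.s.},\qquad\sup_n\E\big[\Gamma_n(v^{n,\delta})^2\big]<\infty .
\]
\end{lemma}

\begin{proof}
Let $\tilde N^n=r\sqrt n\int_0^\cdot(e_{ns}-1)\d s$. Let $Q_t$ be the sum of the $\frac14$-Hölder seminorms of $N^n$ and $\tilde N^n$ on $[0,t]$. This process is adapted and continuous. By Lemma~\ref{L:short}(i) and Kolmogorov's criterion, all moments of $Q_T$ are bounded in $n$. For $j\ge1$ set
\[
\tau_j=\inf\{t:Q_t\ge2^j\}\wedge T,\qquad\delta_j=2^{-j-2}\delta,\qquad h_j=(2^{-j}\delta_j)^4,
\]
and let $\tau_0=0$. We define an auxiliary strategy $u^j$ on $[0,\tau_j]$, with inventory $x=\int_0^\cdot u^j$.

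If $\delta_j/h_j>r\sqrt n$, take $u^j=0$. Otherwise, on each interval $[s,s+h_j)$ with $s\in h_j\mathbb N$, take $u^j_t=\xi^n_t+we_{nt}$ with $w=-x_s/h_j$. On that interval,
\[
x_t=x_s\Big(1-\frac{t-s}{h_j}\Big)+(N^n_t-N^n_s)+\frac w{r\sqrt n}(\tilde N^n_t-\tilde N^n_s).
\]
If $|x_s|\le\delta_j$, then $|w|\le r\sqrt n$. The last two terms then have a sum of absolute value at most $2^jh_j^{1/4}=\delta_j$, up to time $\tau_j$. By induction, $|x|\le\delta_j$ on the grid, $|x|\le2\delta_j$ on $[0,\tau_j]$, and \eqref{eq:room} applies.

Use the rate $u^{n,\delta}=u^j$ on $(\tau_{j-1},\tau_j]$. Its inventory has oscillation at most $\sum_j4\delta_j=\delta$.

In both cases above, the integrand of $\Gamma_n$ on this interval is at most $c(\delta_j/h_j)^2(1+a_{nt}^2)$. When $u^j=0$, this follows from $|\xi|,d\le|a|/\gamma$ and $r^2n<(\delta_j/h_j)^2$. The interval is non-empty only if $2^j\le2(1+Q_T)$, and $\delta_j/h_j=c_\delta2^{7j}$. Hence
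\[
\Gamma_n(v^{n,\delta})\le c_\delta(1+Q_T)^{14}\int_0^T(1+a_{nt}^2)\d t,
\]
which is bounded in $L^2(\P)$.
\end{proof}

\subsection{Putting everything together to prove Theorem~\ref{T:fast}}

\begin{proof}
We show that $J_n-\J^n(\xi^n)\to\mathfrak f(\Cc)$ and identify the limiting law. Subtracting the same statement for $\Cc=C[0,T]$ gives the limit of $J_n-J_n^0$.

\textit{Upper bound.} Let $\Cc_\delta$ be the set of paths in $[X^{\min}+\delta,X^{\max}-\delta]$. For small $\delta$, Lemma~\ref{L:gibbs} provides a $W$-adapted $v$ with $X\in\Cc_{2\delta}$ and $\bar\J(v)=\mathfrak f(\Cc_{2\delta})$.

Approximate $v$ in norm by a step process $\tilde v(W)$ whose values are bounded continuous functions of the past of $W$. Let $\tilde X$ be its state, and let $E$ be the event that $\tilde X$ is not in the interior of $\Cc_\delta$. Then $\P(E)\to0$ as $\tilde v\to v$.

Put $\tilde v^n_t=\tilde v_t(N^n/\varsigma)\,e_{nt}$. By \eqref{eq:room}, $\xi^n+\tilde v^n$ satisfies the rate constraint for large $n$. By the ergodic theorem, and jointly with \eqref{eq:joint},
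\[
\Big(\int_0^\cdot\tilde v^n,\ \Gamma_n(\tilde v^n)\Big)\Longrightarrow\Big(\int_0^\cdot\tilde v,\ \frac\gamma2\E[e_0^2]\,|\tilde v|_2^2\Big).
\]
The controls $\tilde v^n$ are uniformly bounded and $\K$ is compact. Hence the right side of \eqref{eq:expand} at $\tilde v^n$ converges to
\[
\bar\J(\tilde v)+\frac\gamma2\big(\E e_0^2-1/\chi\big)\|\tilde v\|^2 .
\]

To enforce the inventory bounds, follow $\xi^n+\tilde v^n$ until the inventory comes within $\delta$ of a bound, and use the rate $u^{n,\delta}$ afterwards. This strategy satisfies \eqref{eq:constraints}. Let $E_n$ be the event that the switch occurs. The switch changes the bracket in \eqref{eq:expand} by at most
\[
c\,1_{E_n}\big(|\tilde v^n|_2^2+\Gamma_n(v^{n,\delta})+|\K\xi^n|_2^2+1\big),
\]
and the last term of \eqref{eq:expand} still tends to zero. By the portmanteau theorem and Lemma~\ref{L:safe}, the expectation of this bound has upper limit at most
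\[
c\,\E\big[1_E|\tilde v|_2^2\big]+c_\delta\,\P(E)^{1/2}.
\]
The constants do not depend on $\tilde v$, so this tends to zero as $\tilde v\to v$. Next let $\E e_0^2\to1/\chi$, and finally $\delta\downarrow0$. The extrema of Brownian motion have no atoms, so $\mathfrak f(\Cc_{2\delta})\to\mathfrak f(\Cc)$. Thus
\begin{equation}\label{eq:limsup}
\limsup_n\big(J_n-\J^n(\xi^n)\big)\le\mathfrak f(\Cc).
\end{equation}

\textit{Lower bound.} Write the optimizer as $\xi^n+v^n$. By \eqref{eq:expand} and \eqref{eq:limsup}, $\E\Gamma_n(v^n)$ is bounded. Every subsequence therefore has a further subsequence along which
\[
\Big(N^n,\ \K\xi^n,\ \int_0^\cdot v^n,\ \Gamma_n(v^n)\Big)\Longrightarrow(\varsigma W,Z,U,\Gamma).
\]
For each deterministic step function $\psi$, pointwise minimization gives
\[
\Gamma_n(v^n)\ge\langle\psi,v^n\rangle-\frac1{2\gamma}\int_0^T\big[(|\psi_t|-\gamma\sqrt n\,d_{nt})^+\big]^2\d t .
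\]
Since $\P(d_0=0)=\chi$, the ergodic theorem shows that the last integral tends to $\chi|\psi|_2^2$ in probability. Pass to the limit and take the supremum over a countable dense set of step functions. We obtain $U=\int_0^\cdot v$, with $\Gamma\ge\frac\gamma{2\chi}|v|_2^2$.

Short memory gives $\|\E_{ns}[N^n_t-N^n_s]\|_2\le cn^{-1/2}$ for $s\le t$. So $W$ is a martingale in the filtration generated by $(W,U)$. By Lévy's theorem it is a Brownian motion in that filtration. The limit $X=X_0+\varsigma W+U$ of $\hat X^n$ lies in the closed set $\Cc$.

In a Skorokhod representation, $v^n\to v$ weakly in $L^2(0,T)$ almost surely. The terms $\langle v^n,\K v^n\rangle$ are non-negative and converge, since $\K$ is compact. The terms $\langle v^n,\K\xi^n-m\rangle$ converge and are bounded in $L^{4/3}(\P)$. Let $\mu$ be the law of $X$. Fatou's lemma and Lemma~\ref{L:gibbs} give, along the subsequence,
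\[
\liminf_n\big(J_n-\J^n(\xi^n)\big)\ge\bar\J(v)\ge\mathfrak f(\Cc)+\Theta_*\Ent\big(\mu\,\big|\,\mathbb G(\cdot|\Cc)\big).
\]
Comparison with \eqref{eq:limsup} proves convergence of the costs. It also forces $\mu=\mathbb G(\cdot|\Cc)$ for every subsequential limit.
\end{proof}

\end{document}
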